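# Gathering a Smooth Field from $d+1$ Readings per Sensor: The Minimax Exponent for DCT Compact Data with Unknown Node Positions

Claude

*Autonomous unpublished manuscript*

This paper determines how few readings a wireless sensor network must transmit when its data are DCT compact in time and smooth in space. We consider $n$ nodes at unknown, independent, uniform positions in $[0,1]^d$. Each signal is spanned by $k$ fixed DCT modes and is an unknown $\alpha$-Hölder function of position, with $\alpha\ge1$. Each node sends $s<k$ readings taken at independent uniform times. With exact readings, the minimax error on all but a fixed fraction of the nodes tends to zero if and only if $s\ge d+1$, although the data matrix can have rank $k$. This error is then $n^{-\gamma+o(1)}$, where $\gamma=\alpha^2(s-d)/[d(\alpha(s-d)+d)]$. The exponent for bounded adversarial reading errors is also determined. Both are attained by an algorithm that runs in polynomial time for fixed $k,d,\alpha$. The main tool is an entropy inequality. For fixed $k$, it gives plain time samples the covering number guarantee of dense Gaussian measurements, up to a subpolynomial factor.

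## 1. Introduction

Radio transmission uses much of the energy in a wireless sensor network (WSN). A basic question is therefore how few numbers each node can send while the sink still recovers its whole signal. Compressive Sensing (CS) sends dense random combinations of the readings [2]. Matrix completion [3] sends a few of the readings themselves, which is cheaper, and recovers the rest from the low rank of the data.

Yi et al. [1] combined low-rankness with compactness under the Discrete Cosine Transform (DCT). With $k=10$ DCT coefficients and 96 time slots, they obtained useful reconstructions at sampling rate 0.03, or about three readings per node. Their error bound does not reach this regime, because its contraction assumption fails as soon as one node sends fewer than $k$ readings. They also suggested that spatiotemporal structure adds little to low-rankness, the two being in some sense equivalent.

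We show that the two features have different sampling thresholds. A guarantee for all matrices of rank $r$ needs at least $r$ readings per node. A smooth DCT compact field over a $d$-dimensional region needs only $d+1$, even when the node positions are unknown. In the plane, three readings per node suffice as the network grows.

The main contributions, in the model of Section 3 and for fixed $k$, are as follows.

- (i) We determine the minimax exponent. Suppose that $\alpha\ge1$, $d<s<k$, and each reading has error at most $\xi$. The best accuracy achievable on all but a fixed fraction of the nodes is
$$\max\{\xi,n^{-\alpha/d}\}^{\theta+o(1)},\qquad \theta=\frac{\alpha(s-d)}{\alpha(s-d)+d},$$
as the maximum tends to zero. If $s\le d$ and $s<k$, the error stays bounded below (Theorems 11 and 13).
- (ii) We attain this exponent with a Greedy Patch Matrix Completion (GPMC) algorithm. It needs no incoherence, injectivity, or curvature assumption. Its time is polynomial in $n$, with a degree that depends on $k,d,\alpha$.
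- (iii) We prove a sampling theorem for arbitrary sources. For any known distribution on $N$ bounded DCT compact signals, $s$ random readings of precision $\varepsilon$ locate the signal within $\varepsilon^{1-o(1)}N^{1/s}$ with high probability (Theorem 7 and Corollary 9).
- (iv) We obtain the same accuracy on most columns of any fixed, unknown matrix whose bounded DCT compact columns are covered by $N$ balls of radius $\varepsilon$. It suffices that $n$ exceed $N$ by a factor of order $\log^2(1/\varepsilon)$ (Theorem 12).

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 establishes the data features that we use. Sections 5 and 6 give the algorithm and its cost. Section 7 proves the upper bounds, Section 8 proves the lower bound, and Section 9 concludes.

## 2. Related Works

**2.1. Compressive Sensing.** A random signal from a known set of dimension $D$ is determined by $s>D$ generic linear measurements [4], with a pointwise Hölder inverse [5]. Sontag [6] showed that $2D+1$ generic experiments identify a member of a known analytic family with $D$ parameters. Jalal et al. [7] analyzed posterior sampling from Gaussian measurements through covering numbers.

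The closest work for unknown sets is by Tachella et al. [8]. They identify a low-dimensional set from its complete images under several generic linear operators. Here the data are finite and the operators are time samples, and we obtain the optimal exponent together with an algorithm.

**2.2. Matrix Completion.** Optimal sample sizes are known for incoherent low-rank matrices [9], and correlated bandlimited signals were treated in [10]. Both requirements grow with the rank. Two entries per column can reveal the column space [11], but they do not recover the columns.

For smooth latent variable models, the guarantees of spectral and nearest neighbor methods [12, 13] require a growing number of entries per column. Bounded numbers suffice for certain exact algebraic models, such as unions of subspaces [14, 15].

**2.3. Restricted Projections.** Evaluating a signal at one time projects its coefficients in a direction taken from a curve. Such projections, and the associated tangency problems, were studied by Wolff [16], Zahl [17], and Gan et al. [18], using incidence geometry or Fourier decoupling. Our lemma for one reading is closely related to their theorems. We need a version that detects ambiguity between just two signals, assumes no spacing condition, and survives conditioning on other readings. We prove it directly, adding entropy over scales as in Hochman and Shmerkin [19].

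## 3. Problem Formulation

Let $V$ be a $k$-dimensional space of real functions analytic near $[0,1]$, with norm $\|x\|=\max_{[0,1]}|x|$. The first $k$ DCT modes of [1] give
$$V=\operatorname{span}\{\cos((i-\tfrac12)\pi t):1\le i\le k\}.$$

Fix $\alpha\ge1$ and put $\ell=\lceil\alpha\rceil-1$. A *field* is a map $F:[0,1]^d\to V$ whose partial derivatives of orders $0,\dots,\ell$ have norm at most 1. Those of order $\ell$ must also be $(\alpha-\ell)$-Hölder with constant 1.

Node $j$ has position $z_j$ and signal $x_j=F(z_j)$. It draws times $t_j=(t_{j1},\dots,t_{js})$ and reports
$$Y_{ji}=x_j(t_{ji})+e_{ji},\qquad |e_{ji}|\le\xi\le1. \tag{1}$$
All positions and times are independent and uniform. The errors may depend arbitrarily on the field, positions, and times. The sink knows the times, the readings, and $V,d,\alpha,\xi$. It knows neither $F$ nor the positions.

The errors can absorb quantization and a uniformly small DCT tail. They also cover a matrix with $m$ time slots: replacing each uniformly drawn slot by a uniform time inside it adds $O(1/m)$ to $\xi$.

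For $0<\delta<1$, an estimator has *accuracy $(\rho,\delta)$* if
$$\mathbb E\,\frac1n\#\{j:\|\hat x_j-x_j\|>\rho\}\le\delta. \tag{2}$$
The *minimax error* $\mathcal E_\delta$ is the infimum of the $\rho$ for which some estimator, possibly randomized, satisfies (2) for all fields and errors. Put
$$\varepsilon_*=\max\{\xi,n^{-\alpha/d}\},\qquad \theta=\frac{\alpha(s-d)_+}{\alpha(s-d)_++d}.$$

Logarithms have base 2. Constants $c,C$ may change between lines and depend only on $V,s,d,\alpha$, unless stated otherwise. Losses are expressed through
$$\Xi(\varepsilon,\delta)=2^{\sqrt{L\log(L/\delta)}},\qquad L=\log(4/\varepsilon).$$
For fixed $\delta$, this is $\varepsilon^{-o(1)}$ as $\varepsilon\to0$.

## 4. Exploring the Data Features

**4.1. Rank.** Let $b_1,\dots,b_k$ be a basis of $V$, and let $z^{(1)}$ denote the first coordinate of $z$. For $n\ge k$, the field $c\sum_i (z^{(1)})^{i-1}b_i$ almost surely produces data of rank $k$. In a space of dimension $r>s$, any $s$ readings leave at least $r-s$ directions undetermined. Rank alone therefore gives no guarantee for this field when $s<k$.

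**4.2. DCT Compactness.** We use the fact that a signal in $V$ vanishes only to bounded order.

**Lemma 1.** *There is an integer $p\ge1$ with the following property. For $g\in V$ and $t,t+v\in[0,1]$, the coefficients $c_l=g^{(l)}(t)/l!$ satisfy*
$$c\|g\|\le\max_{0\le l\le p}|c_l|\le C\|g\|,\qquad \Big|g(t+v)-\sum_{l=0}^pc_lv^l\Big|\le C\|g\||v|^{p+1}.$$

*Proof.* At each point of the compact set $\{(g,t):\|g\|=1\}$, some derivative is nonzero by analyticity. A finite subcover gives $p$ and the lower bound. The other bounds follow from finite dimensionality and Taylor's theorem. □

A signal can have a zero of order $k-1$. The probability that $|g(t)|\le\varepsilon\|g\|$ can then be of order $\varepsilon^{1/(k-1)}$, compared with $\varepsilon$ for a Gaussian measurement. The usual union bound over $\varepsilon^{-d}$ candidates would consequently demand $s>(k-1)d$. Section 7 removes this loss.

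**4.3. Spatial Smoothness.** A *patch* is the uniform distribution on a list of $G$ signals, with repetitions allowed. A *dictionary* $\mathcal D$ is a finite set of patches with a common $G$.

**Lemma 2.** *There is a constant $B\ge5$ with the following property. Let $J\ge2$ be an integer and $\varepsilon=J^{-\alpha}$. There is an explicit dictionary with $|\mathcal D|,G\le\varepsilon^{-C}$ whose signals have norm at most $B$. Every field is uniformly within $(B-2)\varepsilon$ of a map $\tilde F$ whose distribution at a uniform position is a mean of $J^d$ patches from $\mathcal D$.*

*Proof.* Divide $[0,1]^d$ into $J^d$ equal cubes, each with local coordinate $w\in[0,1]^d$. On each cube, $F$ is within $C\varepsilon$ of a Taylor polynomial in $w$ of degree at most $\ell$. Its coefficients in a fixed basis of $V$ are bounded by $C$.

Round these coefficients to $\varepsilon\mathbb Z$, and round $w$ to the center of its cell among $G=\lceil1/\varepsilon\rceil^d$ equal cells. This costs another $C\varepsilon$. Let $\mathcal D$ contain, for each possible rounded polynomial, the list of its values at the $G$ centers. □

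The next proof follows Yomdin's method of polynomial approximation [20]. It uses this consequence of Wongkew's theorem [21]. Inside a fixed ball, a real algebraic variety of dimension $d$ can be covered by $C\eta^{-d}$ balls of radius $\eta\le1$. Here $C$ depends only on the radius of the fixed ball, the ambient dimension, and the degrees of the defining equations.

**Lemma 3.** *Let $0<\varepsilon\le1$ and $R\ge\varepsilon$. The part of the image of a field inside any ball of radius $R$ can be covered by $CR^{-d/\alpha}(R/\varepsilon)^d$ balls of radius $\varepsilon$.*

*Proof.* For $R\ge1$, it is enough that $F$ is Lipschitz and $\alpha\ge1$. For $R<1$, divide the domain into $\lceil R^{-1/\alpha}\rceil^d$ equal cubes. In local coordinates, $F=P+E$, where $P$ has degree at most $\ell$, $\|E\|\le CR$, and $E$ is $CR$-Lipschitz.

Let $x_0$ be the center of the ball. Whenever $\|F(w)-x_0\|\le R$, the point $(w,(P(w)-x_0)/R)$ lies in a fixed ball. It also lies on a polynomial graph of dimension $d$ and bounded degree. The value $F(w)$ is a $CR$-Lipschitz function of this point. Taking $\eta=c\varepsilon/R$ gives $C(R/\varepsilon)^d$ balls for each cube. □

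For a finitely supported distribution $\mu$ on $V$, consider the part of its support inside a ball of radius $R$. Let $\mathcal N_\mu(R,\varepsilon)$ be the number of $\varepsilon$-balls needed to cover this part, maximized over the ball. If $\mu$ is the distribution of $\tilde F$, Lemmas 2 and 3 give
$$\mathcal N_\mu(R,\varepsilon)\le CR^{-d/\alpha}(R/\varepsilon)^d\qquad(R\ge\varepsilon). \tag{3}$$

## 5. Algorithm

GPMC first builds a distribution of signals from all the reports. It then draws each node's signal from that distribution, conditioned on the node's own report. The first stage is a form of greedy mixture fitting [22], and the second is posterior sampling [7].

Round the readings of node $j$ to $y_j\in(\varepsilon\mathbb Z)^s$. A signal $x$ *fits* $(t,y)$ if $|x(t_i)-y_i|\le B\varepsilon$ for all $i\le s$. For given $x$ and $t$, this holds for at most $(2B+1)^s$ grid vectors $y$. For a distribution $\nu$, write
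$$\pi_\nu(t,y)=\nu\{x:x\text{ fits }(t,y)\}.$$

> **Algorithm 1: GPMC.**
>
> **Input:** reports $(t_j,y_j)$, precision $\varepsilon$, dictionary $\mathcal D$, number of rounds $T$.
>
> **Output:** signals $\hat x_1,\dots,\hat x_n$.
>
> **Main procedure:**
> 1. Set $a_j\leftarrow1/(2G)$ for every node.
> 2. Repeat $T$ times: choose $\nu\in\mathcal D$ maximizing the gain $\sum_j\log(1+\pi_\nu(t_j,y_j)/a_j)$, and set $a_j\leftarrow a_j+\pi_\nu(t_j,y_j)$ for every $j$.
> 3. Let $\hat\nu$ be the mean of the $T$ chosen patches.
> 4. Draw $\hat x_j$ from $\hat\nu$ conditioned on fitting $(t_j,y_j)$. If nothing fits, set $\hat x_j=0$.

**Lemma 4.** *Let $\mu$ be a mean of $N$ patches from $\mathcal D$, with repetitions allowed, and suppose $\pi_\mu(t_j,y_j)>0$ for every $j$. If $T=\Lambda N$, then all but at most $n\log(1+2GT)/\Lambda$ nodes satisfy*
$$\pi_\mu(t_j,y_j)\le2\Lambda\,\pi_{\hat\nu}(t_j,y_j). \tag{4}$$

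*Proof.* The chosen gains telescope to at most $n\log(1+2GT)$. The weights $a_j$ only increase. Hence the gain of any patch at the final weights is at most $n\log(1+2GT)/T$.

Sum this bound over the patches of $\mu$. Since $\log(1+u)$ is subadditive on $u\ge0$, the final weights satisfy
$$\sum_j\log\big(1+N\pi_\mu(t_j,y_j)/a_j\big)\le n\log(1+2GT)/\Lambda.$$
Each node with $N\pi_\mu>a_j$ contributes more than 1. At every other node,
$$1/G\le N\pi_\mu\le a_j=1/(2G)+T\pi_{\hat\nu},$$
which implies (4). □

## 6. Complexity Analysis

We count real arithmetic operations, logarithms, and evaluations of basis functions. Tabulating all $\pi_\nu(t_j,y_j)$ costs $O(n|\mathcal D|G)$. The greedy stage costs $O(n|\mathcal D|T)$, and the last step costs $O(nGT)$.

Our parameter choices have $|\mathcal D|,G,T\le\varepsilon^{-C}$, so the total is $O(n\varepsilon^{-C})$. In Theorem 11 we have $\varepsilon\ge n^{-\alpha/d}$, which makes this polynomial in $n$. The degree is large and grows with $k,d,\alpha$.

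## 7. Error Analysis

**7.1. The Information in One Reading.** Let $H$, $h$, and $I$ denote entropy, differential entropy, and mutual information. Write $[a]_\rho=\lfloor a/\rho\rfloor$. A variable in a unit cube has $h\le0$. Adding a discrete variable to the conditioning lowers $h$ by at most the conditional entropy of that variable.

**Lemma 5.** *Let $q$ be a polynomial of degree at most $p$, with a nonconstant coefficient of modulus at least $2^{-p}$. Let $K=2^b$, where $b\ge1$ is an integer, and let $v_1,\dots,v_K\in[-1,1]$ have spacing $1/K$. Every random index $\omega$ satisfies*
$$H(\lfloor Kq(v_\omega)\rfloor)\ge b-C(1+b-H(\omega)).$$

*Proof.* The set $\{v\in[-1,1]:|q'(v)|\le\lambda\}$ is a union of at most $C$ intervals. If its measure is $\sigma>0$, it contains $p$ points at mutual distances at least $\sigma/p$. Lagrange interpolation of $q'$ at these points gives $2^{-p}\le C\lambda\sigma^{1-p}$. Since $\sigma\le2$, we get $\sigma\le C\lambda^{1/p}$.

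Let $\kappa$ be the least integer in $[0,b)$ with $|q'(v_\omega)|\ge2^{-\kappa}$, and put $\kappa=b$ if there is none. Each value of $\kappa$ leaves at most $CK2^{-\kappa/p}$ indices. Comparison with a geometric distribution gives $H(\kappa)\le\mathbb E\kappa/(2p)+C$. Therefore
$$H(\omega)\le H(\kappa)+b-\mathbb E\kappa/p+C\le b-\mathbb E\kappa/(2p)+C.$$
Thus $\mathbb E\kappa$ and $H(\kappa)$ are both at most $C(1+b-H(\omega))$.

Given $\kappa$ and $\lfloor Kq(v_\omega)\rfloor$, at most $C2^\kappa$ indices remain. This is trivial for $\kappa=b$. Otherwise, $v_\omega$ lies in one of at most $C$ intervals on which $q$ is monotone with $|q'|\ge2^{-\kappa}$. Hence
$$H(\omega)\le H(\lfloor Kq(v_\omega)\rfloor)+H(\kappa)+\mathbb E\kappa+C,$$
and the claim follows. □

The next lemma is the central step. Suppose that two distant signals agree at a random time, and that neither signal by itself reveals much about that time. Then their common reading has almost full entropy.

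**Lemma 6.** *Let $t\in[0,1]$, $x,x'\in V$, and $W$ be jointly distributed, with $x,x'$ taking finitely many values. Let $L\ge2$ be an integer and $A\ge0$. Suppose that, almost surely,*
$$1\le\|x-x'\|\le2,\qquad |x(t)-x'(t)|\le2^{-L}.$$
*If $h(t\mid x,W)\ge-A$ and $h(t\mid x',W)\ge-A$, then*
$$H([x(t)]_{2^{-L}}\mid t,W)\ge L-C\sqrt{L(A+\log L)}.$$

*Proof.* We may assume that $L$ exceeds a large constant and that $A+\log L\le L$, since otherwise the claim is trivial. Put
$$b=\lceil\sqrt{L(A+\log L)}\rceil,\qquad K=2^b.$$

*Step 1: One short description of the difference serves all scales.* Let $g=x-x'$, and let $c_l$ be its Taylor coefficients at $t$. Since $|c_0|\le2^{-L}$, Lemma 1 gives $c\le\max_{1\le l\le p}|c_l|\le C$.

Call $l\in\{1,\dots,p\}$ active if $|c_l|\ge2^{-L}$, and then put $e_l=\lfloor\log|c_l|\rfloor$. The list $E$ of active indices and exponents takes at most $(L+C)^p$ values.

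Until the end of the proof, condition on a value of $(W,E)$. Under this conditioning, write
$$A_1=-h(t\mid x),\qquad A_2=-h(t\mid x').$$
These numbers are nonnegative, and their averages over $(W,E)$ are at most $A+C\log L$.

Round each active $c_l$ toward zero to a multiple $\tilde c_l$ of $2^{e_l-b}$. Define
$$q(v)=\sum_{l\text{ active}}\tilde c_lv^l,\qquad M(r)=\max_{l\text{ active}}2^{e_l}r^l.$$
The random polynomial $q$ has $H(q)\le p(b+1)$. The increasing function $M$ is deterministic. For $r,\lambda\in(0,1]$, it satisfies $M(r)\ge cr^p$ and $M(\lambda r)\ge\lambda^pM(r)$. Lemma 1 now gives
$$|g(t+v)-q(v)|\le C\big(2^{-L}+M(r)/K\big) \tag{5}$$
whenever $|v|\le r\le1/K$ and $t+v\in[0,1]$.

*Step 2: Choice of scales.* Put $\rho_i=K^{-i}$. There is a constant integer $i_0$ with $\rho_{i_0}<M(1/K)$. For $i\ge i_0$, let $r_i$ be the largest integer power of two with $M(r_i)\le\rho_i$.

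Since $M(2r_i)>\rho_i$, we have $M(r_i)>2^{-p}\rho_i$ and $M(2r_i/K)>\rho_{i+p}$. Consequently,
$$r_i\le1/K,\qquad 2^{-p}\rho_i<M(r_i)\le\rho_i,\qquad r_{i+p}\le r_i/K. \tag{6}$$
All sums below run over $i_0\le i\le L/b-1$. By the chain rule,
$$H([x(t)]_{2^{-L}}\mid t)\ge\sum_iH_i,\qquad H_i=H([x(t)]_{\rho_i/K}\mid t,[x(t)]_{\rho_i}). \tag{7}$$

*Step 3: One scale.* Fix $i$, and write $r=r_i$ and $\rho=\rho_i$. Let $Q$ be the dyadic interval of length $r$ containing $t$. Divide it into $K$ equal parts, and let $\omega$ index the part containing $t$.

Draw a new time $u$ from the conditional distribution of $t$ given $(x,Q)$, conditionally independently of $(t,x')$. Then $u\in Q$, and $(u,x)$ has the same distribution as $(t,x)$. We may therefore replace $t$ by $u$ in $H_i$.

Put $Z=(u,x',q)$, which also determines $Q$. Let $v_\omega$ be $u$ minus the midpoint of part $\omega$, divided by $r$. Set $q_0(v)=q(rv)/\rho$. By (6), the largest coefficient of $q_0$ has modulus between $2^{-p}$ and 2. Since $2^{-L}\le\rho/K$, equation (5) yields
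$$x(u)=x'(u)+\rho\,q_0(v_\omega)+O(\rho/K).$$

Given $Z$, the variable $[x(u)]_\rho$ thus has at most $C$ values. Moreover, $Z$ and $[x(u)]_{\rho/K}$ determine $\lfloor Kq_0(v_\omega)\rfloor$ up to $C$ choices. Applying Lemma 5 for each value of $Z$ gives
$$H_i\ge H([x(u)]_{\rho/K}\mid Z)-C\ge b-C\big(1+b-H(\omega\mid Z)\big). \tag{8}$$

Define $D_i=b-H(\omega\mid Q,x',q)$. Then
$$b-H(\omega\mid Z)=D_i+I(\omega;u\mid Q,x',q).$$
We have $h(u\mid Q,x',q)\le\log r$. Since $q$ and $\omega$ are functions of $(t,x,x')$, the construction of $u$ also gives
$$h(u\mid Q,x',q,\omega)\ge h(u\mid Q,x)=h(t\mid x)-H(Q\mid x)\ge-A_1+\log r.$$
The mutual information is therefore at most $A_1$, and (8) becomes
$$H_i\ge b-C(1+A_1+D_i). \tag{9}$$

*Step 4: Summation.* Let $\tau_1,\tau_2,\dots$ be the binary digits of $t$. The numbers
$$1-H(\tau_a\mid\tau_1,\dots,\tau_{a-1},x',q)$$
are nonnegative, and their sum is at most
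$$-h(t\mid x',q)\le A_2+p(b+1).$$

Each $D_i$ is the sum of these numbers over the $b$ digits between scales $r_i$ and $r_i/K$. By (6), each digit is used for at most $p$ values of $i$. Hence $\sum_iD_i\le C(A_2+b)$. Equations (7) and (9) give
$$H([x(t)]_{2^{-L}}\mid t)\ge L-Cb-C(L/b)(1+A_1)-CA_2.$$

Finally, average over $(W,E)$. Removing $E$ from the conditioning can only increase the left side. By the choice of $b$, every subtracted term is at most $C\sqrt{L(A+\log L)}$. □

**7.2. A Sampling Theorem for Arbitrary Sources.** Because Lemma 6 allows side information, it can be applied to the readings one after another.

**Theorem 7.** *Let $\mu,\nu$ be finitely supported distributions on $V$. Let $(t,x,x')$ be random, with $t\in[0,1]^s$. Suppose that the distributions of $(t,x)$ and $(t,x')$ are at most $\Lambda\,dt\otimes\mu$ and $\Lambda\,dt\otimes\nu$, respectively. Suppose also that, almost surely,*
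$$R\le\|x-x'\|\le2R,\qquad \max_i|x(t_i)-x'(t_i)|\le\varepsilon.$$
*If $L=\lfloor\log(R/\varepsilon)\rfloor\ge2$, then*
$$\mathcal N_\mu(R,\varepsilon)\ge(R/\varepsilon)^s\,2^{-C\sqrt{L\log(\Lambda L)}}.$$

*Proof.* Rescale so that $R=1$. The relative entropy of the distribution of $(t,x)$ with respect to $dt\otimes\mu$ is at most $\log\Lambda$ and at least $-h(t\mid x)$. Thus $h(t\mid x)\ge-\log\Lambda$, and likewise for $x'$.

Tile $V$ by translates of a fixed parallelepiped of diameter 1. Let $W$ be the tile containing $x$. Put
$$U_i=[x(t_i)]_{2^{-L}},\qquad W_i=(W,t_{-i},U_1,\dots,U_{i-1}),$$
where $t_{-i}$ lists the other times. Since $h(t_{-i}\mid x)\le0$, we have $h(t_i\mid x,t_{-i})\ge-\log\Lambda$. The same holds for $x'$.

The list $(W,U_1,\dots,U_{i-1})$ is determined by $(x,t_{-i})$. It has at most $C$ values given $(x',t_{-i})$. Lemma 6 therefore applies to $(t_i,x,x',W_i)$ with $A=\log\Lambda+C$. Summing over $i$ gives
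$$H(U_1,\dots,U_s\mid t,W)\ge sL-C\sqrt{L\log(\Lambda L)}.$$

Given $W$, the signal $x$ lies in one of $\mathcal N_\mu(1,\varepsilon)$ balls of radius $\varepsilon\le2^{-L}$. Given that ball and $t$, each $U_i$ has at most three values. The same entropy is therefore at most $\log\mathcal N_\mu(1,\varepsilon)+s\log3$. □

We next show that the sink may decode with a wrong distribution $\nu$, provided that $\nu$ gives the report enough probability.

**Proposition 8.** *There is a constant $C_1$ with the following property. Let $\mu,\nu$ be finitely supported distributions on signals of norm at most $B$. Let $0<\varepsilon\le1/2$, $0<\delta<1$, and $\Lambda\ge1$. Suppose that*
$$\mathcal N_\mu(R,\varepsilon)\le(R/\varepsilon)^s\,\Xi(\varepsilon,\delta/\Lambda)^{-C_1}\quad\text{for all }R\ge\rho. \tag{10}$$
*Define*
$$\psi_\nu(x,t)=\sum_y\frac{\nu\{x':x'\text{ fits }(t,y),\ \|x'-x\|>\rho\}}{\pi_\nu(t,y)}.$$
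*The sum runs over the $y\in(\varepsilon\mathbb Z)^s$ such that $x$ fits $(t,y)$ and $0<\pi_\mu(t,y)\le\Lambda\pi_\nu(t,y)$. Then $\iint\psi_\nu\,dt\,d\mu\le\delta$.*

*Proof.* The integral is the mass of a measure on triples $(t,x,x')$. Each signal fits at most $C$ vectors $y$. Summing over $x'$ shows that the $(t,x)$ marginal is at most $C\,dt\otimes\mu$. Summing over $x$ produces at most the ratio $\pi_\mu/\pi_\nu\le\Lambda$ for each $y$. Thus the $(t,x')$ marginal is at most $C\Lambda\,dt\otimes\nu$.

Since $\mathcal N_\mu\ge1$, condition (10) forces $\rho\ge8B\varepsilon$ when $C_1$ is large. All distances $\|x-x'\|$ lie in $(\rho,2B]$. This interval is covered by at most $CL$ ranges $[R,2R]$ with $\rho\le R\le 2B$, where $L=\log(4/\varepsilon)$.

If the total mass exceeds $\delta$, one range has mass at least $\delta/(CL)$. Restrict to that range and normalize. Theorem 7 applies with tolerance $2B\varepsilon$ and domination factor $C\Lambda L/\delta$. It gives
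$$\mathcal N_\mu(R,\varepsilon)\ge\mathcal N_\mu(R,2B\varepsilon)\ge(R/\varepsilon)^s\,\Xi(\varepsilon,\delta/\Lambda)^{-C}.$$
This contradicts (10) when $C_1>C$. □

**Corollary 9.** *Let $x$ have any known distribution on $N$ signals in the unit ball of $V$. Observe it at $s$ independent uniform times, with arbitrary errors of size at most $\varepsilon\le1/2$. With probability at least $1-\delta$, it can be recovered within $\varepsilon N^{1/s}\,\Xi(\varepsilon,\delta)^C$.*

*Proof.* Apply Proposition 8 with $\nu=\mu$, $\Lambda=1$, and $\mathcal N_\mu\le N$. Decode as in step 4 of Algorithm 1. □

For $s$ Gaussian measurements, the union bound gives accuracy of order $\varepsilon(N/\delta)^{1/s}$. Time samples thus meet the same guarantee up to a factor $\varepsilon^{-o(1)}$.

**7.3. Recovery Error of GPMC.**

**Proposition 10.** *Let the signals of $\mathcal D$ have norm at most $B$, and let $\mu$ be a mean of $N$ of its patches. Let $\tilde x_1,\dots,\tilde x_n$ be independent of each other and of the times, with average distribution at most $2\mu$. Suppose that $\tilde x_j$ always fits $(t_j,y_j)$. Run GPMC with $T=\Lambda N$.*

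*If (10) holds with $(2\Lambda,\delta/6)$ in place of $(\Lambda,\delta)$, then the expected fraction of nodes with $\|\hat x_j-\tilde x_j\|>\rho$ is at most*
$$\frac{\log(1+2GT)}{\Lambda}+\sqrt{\frac{T\log|\mathcal D|}{n}}+\frac\delta3. \tag{11}$$

*Proof.* By Lemma 4, the first term bounds the fraction of nodes that violate (4). At any other node, the final random draw fails with probability at most $\min\{1,\psi_{\hat\nu}(\tilde x_j,t_j)\}$. This bound holds for every choice of the reading errors.

For each fixed $\nu$, the variables $\min\{1,\psi_\nu(\tilde x_j,t_j)\}$ are independent and lie in $[0,1]$. By Proposition 8, their average has mean at most $\delta/3$. There are at most $|\mathcal D|^T$ possible distributions $\hat\nu$. Hoeffding's lemma bounds the expected maximum of the corresponding centered averages by $\sqrt{T\ln|\mathcal D|/(2n)}$. □

We can now prove the upper bound for smooth fields.

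**Theorem 11.** *In the model of Section 3, let $s\ge d+1$ and $0<\delta<1$. Then*
$$\mathcal E_\delta\le\varepsilon_*^{\theta}\,\Xi(\varepsilon_*,\delta)^C. \tag{12}$$
*When this bound is below 1, GPMC attains it in $O(n\varepsilon_*^{-C})$ operations. Otherwise, the zero estimate attains it.*

*Proof.* Put $L=\log(4/\varepsilon_*)$ and $\Xi=\Xi(\varepsilon_*,\delta)$. For a large constant $C_2$, choose
$$\Lambda=\lceil C_2L/\delta\rceil,\qquad J=\lfloor\varepsilon_*^{-1/\alpha}\Lambda^{-3/d}\rfloor.$$
If $J<2$, then $L\le C\log(L/\delta)$, and the right side of (12) is at least 1 for a suitable $C$.

Otherwise, put $\varepsilon=J^{-\alpha}$, $N=J^d$, and $T=\Lambda N$. We have
$$N\Lambda^3\le\varepsilon_*^{-d/\alpha}\le n.$$
Thus $\log\Lambda$ is bounded by both $CL$ and $C\log(L/\delta)$, so $\Lambda\le\Xi^C$. It follows that $\varepsilon_*\le\varepsilon\le\varepsilon_*\Xi^C$.

Use the dictionary of Lemma 2, and put $\tilde x_j=\tilde F(z_j)$. Since $\xi\le\varepsilon$, each $\tilde x_j$ fits its report. By (3), the version of (10) required in Proposition 10 holds as soon as
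$$\rho^{\,s-d+d/\alpha}\ge\varepsilon^{s-d}\,\Xi^C.$$
We may therefore take $\rho=\varepsilon^\theta\Xi^C$.

The first two terms of (11) are at most $CL/\Lambda$ and $C\sqrt L/\Lambda$, with constants independent of $C_2$. Each is at most $\delta/3$ when $C_2$ is large. Finally, $\|\tilde x_j-x_j\|\le B\varepsilon\le B\varepsilon^\theta$. This proves (12), and Section 6 gives the cost. □

The same algorithm has a guarantee that needs neither a field nor random positions.

**Theorem 12.** *Let $x_1,\dots,x_n$ be fixed signals in the unit ball of $V$, sampled as in (1). Suppose that they can be covered by $N$ balls of radius $\varepsilon$, where $\xi\le\varepsilon\le1/2$ and*
$$n\ge CN\delta^{-3}\log^2(4/\varepsilon).$$
*Given $N,\varepsilon,\delta$, but not the balls, GPMC has accuracy $\big(\varepsilon N^{1/s}\Xi(\varepsilon,\delta)^C,\ \delta\big)$.*

*Proof.* Let $\mathcal D$ consist of the point masses on an $\varepsilon$-net of the unit ball, so that $G=1$ and $|\mathcal D|\le\varepsilon^{-C}$. We may assume $N\le|\mathcal D|$.

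Partition the signals according to the covering balls. For each group, choose a net point within $3\varepsilon$ of all its members, and use it as their $\tilde x_j$. It fits their reports because $B\ge5$.

For a group of size $n'$, take $\lceil Nn'/n\rceil$ copies of its net point. Pad the resulting list to length $2N$, and let $\mu$ be its uniform distribution. The average distribution of the $\tilde x_j$ is at most $2\mu$, and $\mathcal N_\mu\le2N$.

Apply Proposition 10 with $\Lambda=\lceil C_2\log(4/\varepsilon)/\delta\rceil$ and $T=2\Lambda N$. Condition (10) holds for $\rho=\varepsilon N^{1/s}\Xi(\varepsilon,\delta)^C$. The choice of $\Lambda$ and the assumption on $n$ make (11) at most $\delta$. The additional error $3\varepsilon$ is absorbed by the constant. □

For example, suppose that the signals lie in an unknown set with covering numbers $O(\varepsilon^{-D})$, where $0<D<s$. With exact readings, the error is at most $n^{-(1/D-1/s)+o(1)}$. This includes Lipschitz fields with arbitrary node positions, for which $D=d$.

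## 8. Evaluation

We evaluate GPMC against all estimators, with no restriction on their running time.

**8.1. Lower Bound.** We construct a field whose image has many separate sheets, placed so that their readings overlap. The second moment calculation is a form of Wyner's soft covering argument [23].

**Theorem 13.** *In the model of Section 3, let $1\le s<k$ and $0<\delta<1$. There is $c>0$, depending also on $\delta$, such that*
$$\mathcal E_\delta\ge c\,\varepsilon_*^\theta$$
*for all $n$ and $\xi$. In particular, $\mathcal E_\delta\ge c$ if $s\le d$.*

*Proof.* Put $\beta=(1-\delta)/7$ and $d'=\min\{d,s\}$. Constants may now depend on $\beta$. Fix a smooth function $0\le\varphi\le1$, compactly supported in $(0,1)^d$ and equal to 1 on a set of measure at least $1-\beta$. Fix a linear map $\Gamma:\mathbb R^d\to V$ of rank $d'$ with $\|\Gamma w\|\le1$ on $[0,1]^d$.

We will choose small constants $a,\lambda\in(0,1)$ and then a large constant $C_0$. Put
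$$J_0=\lceil C_0\varepsilon_*^{-\theta/\alpha}\rceil,\quad N=J_0^d,\quad \rho=aJ_0^{-\alpha},\quad \eta=\min\{\lambda,\varepsilon_*J_0^\alpha\}.$$
Since $\theta(d+\alpha(s-d'))=\alpha(s-d')$, we have
$$\rho\eta\le a\varepsilon_*,\qquad N\eta^{s-d'}\ge C_0^d\lambda^s. \tag{13}$$

*Step 1: The sheets.* Divide the domain into $N$ equal cubes. Draw independent uniform elements $v_Q$ of the unit ball of $V$, one for each cube $Q$. In the local coordinate $w$ of $Q$, define
$$F_0=\rho\,\varphi(w)(v_Q+\lambda\Gamma w).$$
The supports are disjoint, so scaling bounds the Hölder norm of $F_0$ by $Ca$. This is at most $1/2$ for small $a$.

*Step 2: A small perturbation.* If $\xi\ge n^{-\alpha/d}$, take $F=F_0$ and $e_{ji}=\rho\eta U_j(t_{ji})$. Here the $U_j$ are independent and uniform in the unit ball of $V$. These errors are admissible by (13).

Otherwise, use exact readings. Divide the domain into $J_1^d$ equal fine cubes, where $J_1=\lceil(n/\beta)^{1/d}\rceil$. On each fine cube, add $\rho\eta\varphi U$ to $F_0$, using that cube's local coordinate and an independent uniform $U$. The addition has Hölder norm at most $Ca\varepsilon_*J_1^\alpha\le1/2$ for small $a$. With probability at least $1-2\beta$, a given node is alone in its fine cube and lies where that cube's $\varphi$ equals 1. On this event, its $U$ does not affect any other report.

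Fix a node, and reveal all the $v_Q$ to the sink. Write $E_tx=(x(t_1),\dots,x(t_s))$. In both cases, we can couple the experiment, outside probability $3\beta$, with one in which this node reports $\rho y$, where
$$y=E_t(v_Q+\lambda\Gamma w+\eta U).$$
Here $Q,w,t,U$ are uniform and independent of each other, of the $v_Q$, and of all other reports. Those reports then serve only as additional randomness.

An estimate within $\lambda\rho$ of the node's signal determines $v_Q$ within $3\lambda$. Using a fixed $\lambda$-net, it therefore selects a ball containing $v_Q$ from a fixed list $S_1,\dots,S_M$ of balls of radius $4\lambda$. The number $M$ depends only on $V$ and $\lambda$.

*Step 3: The readings overlap.* An evaluation determinant of linearly independent analytic functions is nonzero almost everywhere. Hence, outside a set of times of measure $\beta$, the map $E_t$ has $s$ singular values at least $c$, and $E_t\Gamma$ has $d'$ singular values at least $c$. Fix such a $t$.

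The vector $\eta E_tU$ has density at most $C\eta^{-s}$ and lies in $[-\eta,\eta]^s$. Any translate of this cube contains $\lambda E_t\Gamma w$ with probability at most $C(\eta/\lambda)^{d'}$. The density $f_t$ of their sum therefore satisfies
$$\sup f_t\le C\lambda^{-d'}\eta^{-(s-d')}.$$

Given the $v_Q$, the probability of selecting a correct ball is at most $\int\max_lp_l(y)\,dy$, where
$$p_l(y)=\frac1N\sum_Q\mathbf 1\{v_Q\in S_l\}\,f_t(y-E_tv_Q).$$
These functions vanish outside $[-3,3]^s$.

The density of $E_tv_Q$ is at most $C$. Its part from the event $v_Q\in S_l$ is at most $C\lambda^{k-s}$, since the fibers of $E_t$ have dimension $k-s$. Independence of the $v_Q$ and (13) give
$$\mathbb Ep_l(y)\le C\lambda^{k-s},\qquad \operatorname{Var}p_l(y)\le\frac{C\sup f_t}{N}\le C\lambda^{-2s}C_0^{-d}.$$
Consequently,
$$\mathbb E\int\max_lp_l(y)\,dy\le C\lambda^{k-s}+CM\lambda^{-s}C_0^{-d/2}.$$

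Because $s<k$, we can choose $\lambda$ and then $C_0$ so that each term is at most $\beta$. Every node is thus recovered within $\lambda\rho$ with probability at most $6\beta<1-\delta$. Averaging over the nodes shows that some field and errors violate (2) at radius $\lambda\rho\ge c\varepsilon_*^\theta$. □

**8.2. The Value of an Extra Reading.** For exact readings, fixed $\delta$, and $d<s<k$, Theorems 11 and 13 give
$$\mathcal E_\delta=n^{-\gamma+o(1)},\qquad \gamma=\frac\alpha d\cdot\frac{\alpha(s-d)}{\alpha(s-d)+d}.$$
The first factor is the classical exponent for interpolating an $\alpha$-smooth function from $n$ known locations. The second approaches 1 as more readings are sent. Neither depends on $k$.

TABLE 1: The exponent $\gamma$ for a planar network with $k=10$.

| Smoothness | $s\le2$ | $s=3$ | $s=4$ | $s=6$ | Benchmark $\alpha/d$ |
|---|---|---|---|---|---|
| $\alpha=1$ | 0 | 1/6 | 1/4 | 1/3 | 1/2 |
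| $\alpha=2$ | 0 | 1/2 | 2/3 | 4/5 | 1 |
| $\alpha=4$ | 0 | 4/3 | 8/5 | 16/9 | 2 |

## 9. Conclusion

We studied the gathering of smooth DCT compact fields by randomly placed nodes with unknown positions. When each node sends fewer than $k$ readings, the threshold for vanishing error is $d+1$ readings, even for data of rank $k$. We determined the minimax exponent, including the effect of bounded errors, and attained it with uncoordinated time samples.

The results are asymptotic for fixed $k$ and allow a small fraction of nodes to fail. The upper and lower bounds differ by a subpolynomial factor. GPMC is not practical in its present form, and attaining the same exponent in time polynomial in $k$ remains open.

## Summary of Notations

- $n,s$: Number of nodes and readings per node
- $V,k$: Signal space and its dimension
- $F,d,\alpha$: Field, spatial dimension, and smoothness
- $\xi$: Bound on the reading errors
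- $\mathcal E_\delta,\theta$: Minimax error and its exponent in $\varepsilon_*$
- $\mathcal D,G,T$: Dictionary, patch length, and number of rounds
- $\pi_\nu$: Probability under $\nu$ of fitting a report
- $\mathcal N_\mu$: Local covering number
- $\Xi$: Subpolynomial loss factor.
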